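\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{A Sharp Word-Length Threshold for Adaptive Beamforming with Sample-by-Sample Quantized Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The $K$ elements of an array can train an adaptive beamformer by exchanging $b$-bit versions of their complex samples. Recently proposed one-bit estimators of this kind have a signal-to-interference-plus-noise ratio (SINR) loss that grows with the per-element power $\beta$. We find the word length at which this penalty disappears. The setting is Gaussian signal-free training, one look direction, a worst-case covariance, arbitrary adaptive quantizers acting on one sample at a time, and a side channel whose rate tends to zero as the number of snapshots grows. With $b=\frac12\log_2K+O_\epsilon(1)$, a cross-covariance built from modulo-reduced samples has at most $2+\epsilon$ times the Reed--Mallett--Brennan loss, for every covariance and without diagonal loading. Twice as many bits give the factor $1+\epsilon$. With $b\le(\frac12-\epsilon)\log_2K$ and unrestricted $\beta$, the factor is superpolynomial in $K$ for every scheme. With one complex bit it is at least of order $\beta/\ln\beta$ once $K$ exceeds a constant multiple of $\ln\beta$. If bits may instead depend on arbitrarily many samples, then the total number needed for loss $\epsilon$ is $K^2/\epsilon$, up to factors logarithmic in $K$ and $\beta$.
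\end{abstract}

\begin{IEEEkeywords}
Adaptive beamforming, one-bit quantization, modulo quantization, distributed estimation, minimax bounds
\end{IEEEkeywords}

\section{Introduction}
In a large digital array, each element can process its own samples, but moving samples between elements is expensive. Kogan and Appadwedula \cite{KA} proposed exchanging only the signs of the real and imaginary parts, and correlating them either with each other or with the local full-precision data. For $M$ strong, well-separated interferers and $L$ snapshots, their approximate analysis predicts that these two estimators reduce the SINR by the factors
\begin{equation}
\label{KA_laws}
1+\left(\frac{\pi}{2}-1\right)\frac{\beta M}{L}
\quad\text{and}\quad
1+\frac{\pi-2}{8}\,\frac{\beta M}{L},
\end{equation}
where $\beta$ is the power at an element in units of the noise power. Full-precision processing has no such dependence. By the Reed--Mallett--Brennan (RMB) law \cite{RMB}, sample matrix inversion on $K$ elements loses a mean fraction $(K-1)/(L+1)$ of the SINR for every covariance, and this is minimax to first order \cite{CCS}. It is natural to ask whether a better quantizer, correlator or diagonal load could remove $\beta$ from \eqref{KA_laws}, and how many bits are needed if not.

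Three lines of earlier work bear on the question. (a) One-bit \cite{DMR} and rate-limited \cite{RYA} covariance estimation have been analyzed in absolute matrix norms. Those errors scale with the interference, whereas nulling needs accuracy at the noise level. (b) Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} found the number of bits that two parties need to estimate one correlation. (c) A sum can be computed from residues without recovering its terms \cite{KM,KP}, and a logarithmic number of bits per party is the known cost of many-party addition \cite{Viola}. Modulo converters \cite{modADC} use residues to recover the samples themselves, which requires a modulus that grows with the determinant of the covariance \cite{RO}. To our knowledge, none of this work determines the word length needed for a given SINR.

We show that there is a threshold at $\frac12\log_2K$ bits per complex sample, for Gaussian training, one look direction, and quantizers that act on one sample at a time. Above it, an explicit scheme attains the RMB loss up to a factor of about two, whatever the interference power. Below it, no scheme comes close in the worst case, even with adaptive quantizers and arbitrary hybrid correlators read out over a vanishing-rate side channel. For one complex bit on a large array, the linear growth in $\beta$ seen in \eqref{KA_laws} is unavoidable in the worst case, up to a logarithm.

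Our scheme places the modulo sum of \cite{KM,KP} inside a preconditioned, batched form of the constrained gradient loop \cite{Frost}. Our lower bound borrows two ideas. The first is the Fourier estimate of Benhamouda, Degwekar, Ishai and Rabin \cite{BDIR}, by which a few bits from each of many additive shares over a prime field reveal almost nothing about their sum. We prove a Gaussian counterpart that also gives the dependence on $\beta$. The second is the use of common randomness to shift a correlation to zero \cite{HLPS}.

Section \ref{sec:model} defines the model. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:modulo} gives the scheme. Section \ref{sec:results} combines them into the threshold and its consequences, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Population and Exchange Model}
\label{sec:model}
The array has $K\ge2$ elements. The signal-free snapshots $\bz_1,\dots,\bz_L$ are independent $\CN(\mathbf 0,R)$ vectors, and element $k$ observes only the coordinates $z_{kl}$. The covariance is an unknown member of
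\begin{equation}
\mathcal R_\beta=\{R:\ R\succeq I,\ R_{kk}\le\beta\text{ for all }k\},
\end{equation}
which contains the model $R=I+V\Sigma^2V^H$ of \cite{KA}. We take $\beta\ge3$. The look vector $\bv_0$ is known and phase-only. Each element can rotate its own samples, so we may assume that $\bv_0$ is the all-ones vector. The fractional SINR loss of a weight vector is
\begin{equation}
\label{loss}
\ell(\bw)=1-\frac{|\bw^H\bv_0|^2}{(\bw^HR\bw)(\bv_0^HR^{-1}\bv_0)}\in[0,1],
\end{equation}
with $\ell(\mathbf 0)=1$.

The elements share a random seed and communicate only by broadcasting bits. The \emph{record} consists of the seed and all bits sent so far. It determines who sends next, which type of bit is sent, and when the next snapshot is taken. A \emph{$(b,S)$-scheme} obeys the following rules.
\begin{enumerate}
\item During snapshot $l$, each element sends at most $b$ \emph{sample bits}. Each is a function of the record and the sender's current sample $z_{kl}$.
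\item After the sample bits of any snapshot, elements may send \emph{side bits}. Each is a function of the record and all samples the sender has received so far. At most $S$ side bits are sent in total.
\item The output $\widehat\bw$ is a function of the final record.
\end{enumerate}
Rule 1 allows dither, adaptive thresholds, arbitrary measurable quantizer cells, and dependence on the bits of other elements. Rule 2 allows pilots, feedback, and the readout of locally accumulated statistics. The raw, Van Vleck and hybrid estimators of \cite{KA}, with any diagonal load, are $(2,S)$-schemes. For them, $S=O(K^2\ln(\beta L))$ suffices to read out the correlators to a precision polynomial in $1/L$.

We measure performance by the \emph{penalty} relative to RMB,
\begin{equation}
\label{penalty}
\Gamma(b,K,\beta)=\inf\,\limsup_{L\to\infty}\frac{L}{K-1}\sup_{R\in\mathcal R_\beta}\E\,\ell(\widehat\bw),
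\end{equation}
where the infimum is over sequences of $(b,S_L)$-schemes with $S_L=o(L)$. It is the factor by which the word length increases the number of snapshots needed for a given small loss.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and subscripts show any dependence on parameters. Information is measured in nats, and $j=\sqrt{-1}$.

\section{Short-Word Quantization}
\label{sec:lower}

\subsection{Population Covariances}
The difficult scenes have weak interference underneath strong interference. Fix an integer $1\le m\le K/2$ and a level $2\le\rho\le\beta-1$. Put $r=\lfloor K/(2m)\rfloor$, so that $r\ge K/(4m)$, and choose $2r$ disjoint groups of $m$ elements. Let $\be_i$ be the indicator of group $i$ scaled to unit norm, and let $\Pi$ be the coordinate projection onto the grouped elements. For $\theta\in\mathbb R^r$ with $\|\theta\|\le\frac12$, define
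\begin{gather*}
P=\sum_{i=1}^{2r}\be_i\be_i^T,\quad
\mathbf a_\theta=\sum_{i=1}^r\theta_i\be_i,\quad
\bar\be=\frac1{\sqrt r}\sum_{i=r+1}^{2r}\be_i,\\
\Delta_\theta=j\left(\mathbf a_\theta\bar\be^T-\bar\be\,\mathbf a_\theta^T\right),
\end{gather*}
and
\begin{equation}
\label{hard}
R_\theta=I+\rho(\Pi-P)+2(I-\Pi+P)+\Delta_\theta .
\end{equation}
The matrix $\Delta_\theta$ is Hermitian, with zero diagonal and norm $\|\theta\|$. Hence $R_\theta\succeq I$ and its diagonal is at most $1+\rho$, so $R_\theta\in\mathcal R_\beta$.

Suppose that $K=2rm$ and the groups are the residue classes modulo $2r$ of a half-wavelength linear array. Then $\rho(\Pi-P)$ is the covariance of $K-2r$ equal-power plane waves on the Fourier grid, orthogonal to each other and to $\bv_0$. This is the geometry assumed in \cite{KA}. The last two terms of \eqref{hard} add interference near the noise level, which the beamformer must learn.

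\subsection{Finite-Sample Bound}
The parameter $\theta$ is a correlation between group sums. Each group sum is small, although its $m$ terms are large. Appendix \ref{app:sum} shows that short words carry little information about such a sum. Appendix \ref{app:lower} shows that a correlation between sums cannot be learned without information about the sums themselves. Together they give the following bound.

\begin{theorem}
\label{thm:lower}
Let $1\le m\le K/2$ be an integer and let $2\le\rho\le\beta-1$. Put $\kappa=0$ if $b=0$, and otherwise
\begin{equation}
\label{kappa}
\kappa=\frac{8^b}{\rho}+\sqrt\rho\,\exp\left(-\frac{m}{88\cdot4^b}\right).
\end{equation}
For every $L$, every $(b,S)$-scheme satisfies
\begin{equation}
\label{lower}
\boxed{\sup_{R\in\mathcal R_\beta}\E\,\ell(\widehat\bw)\ge\frac{c}{1+m\kappa L/K+m^2S/K^2}.}
\end{equation}
\end{theorem}

The proof also covers quantizers that act on blocks of consecutive samples, if $b$ counts the bits per element \emph{per block} and side bits are sent between blocks.

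\section{Modulo Cross Covariance}
\label{sec:modulo}
Improving a weight vector $\bw$ requires only the vector $R\bw=\E[\bz y^*]$, where $y=\bw^H\bz$ is the beam output. Once $\bw$ has nulls, $y$ is small even though its $K$ terms are large. The leading digits of the terms cancel and need not be sent. Rounding errors add up like $\sqrt K$, which suggests using about $\sqrt K$ levels.

The scheme has three parameters: a number of levels $N\ge2$, a small $\delta>0$, and $p\in\{1,2\}$, the number of real components sent per sample. It proceeds as follows.

\begin{enumerate}
\item \emph{Pilot.} The first $n_0$ snapshots are sent as side bits. Let $\widehat R$ be their sample covariance, and set
\begin{equation*}
\bw=\frac{\widehat R^{-1}\bv_0}{\bv_0^H\widehat R^{-1}\bv_0},\qquad
G=\widehat R^{-1}-\frac{\widehat R^{-1}\bv_0\bv_0^H\widehat R^{-1}}{\bv_0^H\widehat R^{-1}\bv_0}.
\end{equation*}
Steps 2 and 3 are then run on fresh batches of geometrically increasing sizes $n_1,\dots,n_J$.

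\item \emph{Exchange.} Put $\omega=(\delta/\bw^H\widehat R\bw)^{1/2}$. For each snapshot, the seed supplies independent dithers $U_k$, uniform on $[0,1)$, and element $k$ sends
\begin{equation}
\label{word}
q_k=\left\lfloor\frac{N\omega}{2\pi}\re(w_k^*z_k)+U_k\right\rfloor\bmod N.
\end{equation}
Every element can then compute
\begin{equation}
\label{instrument}
u=\sin\left(\frac{2\pi}{N}\sum_{k=1}^K\left(q_k-U_k+\tfrac12\right)\right).
\end{equation}
If $p=2$, the same is done for the imaginary parts with fresh dithers, and $j$ times the result is added to $u$.

\item \emph{Update.} Over a batch of size $n$, element $k$ accumulates the $k$th entry of $\mathbf g=\frac1n\sum_l\bz_lu_l^*$ and sends it as side bits. With $\gamma=\left(\frac{N}{\pi}\sin\frac{\pi}{N}\right)^K$, the weights become
\begin{equation}
\label{update}
\bw\leftarrow\bw-\frac{2}{p\gamma\omega}\,G\mathbf g.
\end{equation}
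\end{enumerate}
Real and imaginary parts of side messages are clipped at $\pm\sqrt{2\beta L}$ and rounded to multiples of $1/L$. If $\widehat R$ is singular, the scheme outputs $\bv_0$. Appendix \ref{app:upper} chooses $\delta$ and the batch sizes and proves the following.

\begin{theorem}
\label{thm:upper}
For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $N\ge2$, $p\in\{1,2\}$,
\begin{equation*}
\nu=\frac2p\exp\left(\frac{C_\epsilon K}{N^2}\right),\qquad L\ge C_\epsilon\nu K.
\end{equation*}
Then the scheme above is a $(b,S)$-scheme with $b=p\lceil\log_2N\rceil$ and $S\le C_\epsilon K(K+\ln L)\ln(\beta L)$, and
\begin{equation}
\label{upper}
\boxed{\sup_{R\in\mathcal R_\beta}\E\,\ell(\widehat\bw)\le(1+\epsilon)\,\nu\,\frac{K-1}{L}.}
\end{equation}
\end{theorem}

No assumption is made on the number, powers or directions of the interferers. The power $\beta$ enters only the length of the side messages. There is no diagonal load and only one matrix factorization, and each element runs one correlator instead of $K$. In return, the words \eqref{word} serve a single look direction. As with the hybrid estimator of \cite{KA}, each element must hold its own samples at full precision.

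\section{Results}
\label{sec:results}
Write $\Gamma_\infty(b,K)=\sup_\beta\Gamma(b,K,\beta)$ for the penalty when the interference power is unrestricted.

\begin{theorem}
\label{thm:main}
Let $b\ge1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Gamma_\infty\le(2+\epsilon)\exp(C_\epsilon K/4^b)$. If $b\ge2$, then also $\Gamma_\infty\le(1+\epsilon)\exp(C_\epsilon K/2^b)$.
\item[(b)] If $\rho=\min\{\beta-1,\exp(K/(300\cdot4^b))\}$ is at least $2$, then
\begin{equation}
\label{gamma_lower}
\Gamma(b,K,\beta)\ge\frac{c\,\rho}{32^b\ln\rho}.
\end{equation}
\item[(c)] If $4^b\le K/(C\ln K)$, then
\begin{equation}
\label{two_sided}
\boxed{c\,\frac{K}{4^b}\le\ln\Gamma_\infty(b,K)\le C\,\frac{K}{4^b}.}
\end{equation}
\end{enumerate}
In particular, let $b=\lceil\alpha\log_2K\rceil$ with $\alpha>0$ fixed, and let $K\to\infty$. If $\alpha<\frac12$, then $\Gamma_\infty$ grows faster than every power of $K$. If $\alpha>\frac12$, then $\limsup\Gamma_\infty\le2$. If $\alpha>1$, then $\limsup\Gamma_\infty\le1$.
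\end{theorem}

\begin{IEEEproof}
For (a), use Theorem \ref{thm:upper} with $(p,N)=(1,2^b)$ or $(2,2^{\lfloor b/2\rfloor})$. Its side channel has $S=o(L)$.

For (b), letting $L\to\infty$ in \eqref{lower} gives $\Gamma\ge c/(m\kappa)$. Take $m=\lceil132\cdot4^b\ln\rho\rceil$. Then $m\le134\cdot4^b\ln\rho\le K/2$. The second term of \eqref{kappa} is at most $1/\rho$, so $\kappa\le2\cdot8^b/\rho$.

The upper bound in (c) follows from (a). For the lower bound, let $\beta\to\infty$ in (b). Since $32^b\le K^{5/2}$ and $\ln\rho\le K$, we get $\ln\Gamma_\infty\ge K/(300\cdot4^b)-\frac72\ln K-C$. The last three statements follow from (c) and (a).
\end{IEEEproof}

Thus the penalty falls from polynomially large to nearly $2$ within a window of $O(\log\log K)$ bits around $\frac12\log_2K$.

The scenes \eqref{hard} use all degrees of freedom of the array. For a fixed word length, such as the one complex bit ($b=2$) of \cite{KA}, any fixed fraction of them suffices.

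\begin{corollary}
\label{cor:onebit}
Fix integers $b,d\ge1$. If $d$ divides $K$ and $K\ge C_{b,d}\ln\beta$, then
\begin{equation}
\Gamma(b,K,\beta)\ge c_{b,d}\,\frac{\beta}{\ln\beta}.
\end{equation}
This remains true when \eqref{penalty} is restricted to covariances with $\operatorname{rank}(R-I)\le K/d$.
\end{corollary}

\begin{IEEEproof}
Let $K_1=K/d\ge2$, and let $B$ be the $K\times K_1$ matrix made of $d$ stacked copies of $I/\sqrt d$. For a $K_1\times K_1$ covariance $R_1\in\mathcal R_\beta$, the matrix $R=I+B(R_1-I)B^T$ lies in the restricted class. Its snapshots can be written as $B\bx+\mathbf n$, with independent $\bx\sim\CN(\mathbf 0,R_1)$ and $\mathbf n\sim\CN(\mathbf 0,I-BB^T)$.

Put $\mathbf n$ in the seed. The holder of one coordinate of $\bx$ can then simulate $d$ elements. A $(b,S)$-scheme for $R$ therefore yields a $(db,S)$-scheme for $R_1$, with output $B^T\widehat\bw$. By \eqref{loss} its loss is no larger, because the part of $\widehat\bw$ outside the range of $B$ only adds noise. The restricted penalty is thus at least $\Gamma(db,K_1,\beta)/(2d)$. Apply \eqref{gamma_lower} with $\rho=\beta-1$.
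\end{IEEEproof}

When $M$ is proportional to $K$, the predictions \eqref{KA_laws} correspond to a penalty of order $\beta$. Corollary \ref{cor:onebit} shows that no other one-bit quantizer, correlator or load improves on this order by more than a logarithm in the worst case. It does not exclude better performance under further prior knowledge, for instance that no weak interference is present.

The restriction to one sample at a time is essential for \eqref{two_sided}. With a buffer, the word \eqref{word} can be spread over $O(\log K)$ sampling periods while the intervening snapshots are discarded. This gives a penalty $O(\log K)$ at an average of one bit per sample. The same two theorems bound what any coding can do.

\begin{corollary}
\label{cor:total}
Let $\mathcal B(\epsilon)$ be the least total number of broadcast bits with which $\sup_{R\in\mathcal R_\beta}\E\,\ell(\widehat\bw)\le\epsilon$ can be achieved, when the number of snapshots is arbitrary and each bit may depend on the record and all of the sender's samples. For $\epsilon\le c$,
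\begin{equation*}
\frac{cK^2}{\epsilon}\le\mathcal B(\epsilon)\le CK^2\left(\frac{\ln K}{\epsilon}+\ln\frac1\epsilon\,\ln\beta\right).
\end{equation*}
The upper bound uses only $O(K/\epsilon)$ snapshots.
\end{corollary}

\begin{IEEEproof}
Any such protocol is a $(0,S)$-scheme that sends all its bits after the last snapshot. Theorem \ref{thm:lower} with $m=1$ and $\rho=2$ gives $\epsilon\ge c/(1+S/K^2)$. For the upper bound, use Theorem \ref{thm:upper} with its accuracy parameter set to $\frac12$, $p=1$, $N=\lceil\sqrt K\rceil$ and $L=\lceil CK/\epsilon\rceil$, and add $bKL$ to $S$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
For sample-by-sample exchange and one look direction, the word length that protects an adaptive array against arbitrarily strong Gaussian interference is set by the size of the array. It is $\frac12\log_2K$ bits per complex sample, to first order. We did not optimize the constants, and the lower bounds should be read as statements about growth rates, not as numerical design rules for a few hundred elements. Two questions remain open: whether the factor $2$ just above the threshold can be reduced, and whether the factor $\ln K$ in Corollary \ref{cor:total} is necessary.

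\appendices

\section{Information About a Small Sum}
\label{app:sum}

\begin{lemma}
\label{lem:sum}
Let $N\ge1$, $\rho\ge2$ and $\be=m^{-1/2}(1,\dots,1)^T\in\mathbb R^m$. Let $\bz=t\be+\bx$, where $t\sim\mathcal N(0,1)$ and $\bx\sim\mathcal N(\mathbf 0,I+\rho(I-\be\be^T))$ are independent. Partition $\mathbb R^m$ into at most $N^m$ measurable product sets $A_{w1}\times\dots\times A_{wm}$, and let $W$ be the index $w$ of the set containing $\bz$. Then
\begin{equation*}
I(t;W)\le C\left(\frac{N^3}{\rho}+\sqrt\rho\,e^{-m/(88N^2)}\right).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Discard null sets of the partition. Let $Q$ be the law obtained by taking $t\sim\mathcal N(0,\rho)$ instead, and let $\phi_\rho$ be that density. Under $Q$, the $z_k$ are independent $\mathcal N(0,1+\rho)$ variables, and
\begin{equation*}
t=\lambda\,\be^T\bz+\sqrt\lambda\,n,\qquad\lambda=\frac{\rho}{1+\rho}\ge\frac23,
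\end{equation*}
where $n\sim\mathcal N(0,1)$ is independent of $\bz$. Let $f_w$ be the density of $t$ given $W=w$ under $Q$. It is smooth and positive, with characteristic function
\begin{equation}
\label{cf}
\widehat f_w(\xi)=e^{-\lambda\xi^2/2}\prod_{k=1}^m\E_Q\left[e^{jX_k}\,\middle|\,z_k\in A_{wk}\right],
\end{equation}
where $X_k=\lambda\xi z_k/\sqrt m$ has variance $s^2=\lambda\rho\xi^2/m$. The law of $\bz$ given $t$ is the same in both models, so
\begin{equation}
\label{bayes}
\Pr(w\,|\,t)=Q(w)f_w(t)/\phi_\rho(t).
\end{equation}

\emph{One factor.} Let $\xi\ne0$. A Gaussian density is unimodal, so the density of $X_k$ modulo $2\pi$ is at most $D=1/(2\pi)+1/(\sqrt{2\pi}s)$. Conditioning on $A_{wk}$, whose $Q$-probability we call $p_{wk}$, raises this bound to $D/p_{wk}$. The modulus of the $k$th factor in \eqref{cf} equals $\E\cos Y$, where $Y\in[0,\pi]$ is the circular distance from the conditioned $X_k$ to the argument of that factor. Since $\Pr(Y\le x)\le2Dx/p_{wk}$, we have $\E Y^2\ge p_{wk}^2/(12D^2)$. Also $1-\cos Y\ge2Y^2/\pi^2$, and
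\begin{equation*}
6\pi^2D^2\le3+6\pi/s^2\le22/\min(1,s^2).
\end{equation*}
The modulus is therefore at most $\exp(-p_{wk}^2\min(1,s^2)/22)$.

\emph{The product.} The sets with $Q(w)<(2N)^{-m}$ have total probability at most $2^{-m}$. For the others, the arithmetic--geometric mean inequality gives
\begin{equation*}
\sum_kp_{wk}^2\ge mQ(w)^{2/m}\ge\frac{m}{4N^2}.
\end{equation*}
Consequently
\begin{equation*}
\sum_wQ(w)|\widehat f_w(\xi)|\le e^{-\frac{\xi^2}{3}}\left(e^{-\frac{\rho\xi^2}{132N^2}}+2e^{-\frac{m}{88N^2}}\right).
\end{equation*}
Multiplying by $\xi^2$ and integrating, Fourier inversion gives
\begin{equation}
\label{second}
\Lambda\equiv\sum_wQ(w)\|f_w''\|_\infty\le C\left(\frac{N^3}{\rho^{3/2}}+e^{-\frac{m}{88N^2}}\right).
\end{equation}

\emph{From smoothness to information.} For all real $h$,
\begin{equation*}
0\le f_w(t+h)\le f_w(t)+hf_w'(t)+\tfrac12h^2\|f_w''\|_\infty,
\end{equation*}
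so $(f_w')^2\le2f_w\|f_w''\|_\infty$. By \eqref{bayes}, the score of $W$ with respect to $t$ is $f_W'(t)/f_W(t)+t/\rho$. Its variance given $t$ is the Fisher information $\mathcal J(t)$, and this variance is at most the second moment of the first term. Hence
\begin{equation*}
\mathcal J(t)\le\sum_w\frac{Q(w)f_w'(t)^2}{\phi_\rho(t)f_w(t)}\le\frac{2\Lambda}{\phi_\rho(t)}.
\end{equation*}
The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\E[f\ln f]-\E f\ln\E f\le\frac12\E[(f')^2/f]$ for a smooth positive function $f$ of $t\sim\mathcal N(0,1)$. Apply it to $f=\Pr(w\,|\,\cdot)$ and sum over $w$. This gives
\begin{equation*}
I(t;W)\le\tfrac12\E\mathcal J(t)\le\Lambda\,\E\frac1{\phi_\rho(t)}=\Lambda\sqrt{\frac{2\pi\rho}{1-1/\rho}},
\end{equation*}
and \eqref{second} completes the proof.
\end{IEEEproof}

\section{Lower Bound Derivation}
\label{app:lower}
We prove Theorem \ref{thm:lower} by bounding the average loss over a prior on the family \eqref{hard}. We may therefore fix the seed. Let $T$ be the sequence of broadcast bits. It takes finitely many values, with probabilities that are smooth in $\theta$ and a support that does not depend on $\theta$. Let $\mathcal J(\theta)$ be its $r\times r$ Fisher information matrix.

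\subsection{From SINR Loss to Fisher Information}
The range of $I-\Pi+P$ is invariant under $R_\theta$ and contains $\bu=\bv_0/\sqrt K$. On this subspace $R_\theta=3I+\Delta_\theta$, with eigenvalues in $[\frac52,\frac72]$. Thus $\bw_\theta=R_\theta^{-1}\bu$ satisfies $\|\bw_\theta\|\le\frac25$ and $\|\bw_\theta-\bu/3\|\le\frac1{15}$.

Let $\theta'=\theta+h$ be another parameter. The vector $\Delta_h\bu$ is orthogonal to $\bu$, and
\begin{equation*}
\|\Delta_h\bu\|\ge\|h\|\,\bar\be^T\bu=\|h\|\sqrt{rm/K}\ge\|h\|/2.
\end{equation*}
For every scalar $\zeta$, it follows that
\begin{equation*}
R_{\theta'}(\bw_\theta-\zeta\bw_{\theta'})=(1-\zeta)\bu+\Delta_h\bw_\theta
\end{equation*}
has norm at least $\|h\|(\frac16-\frac1{15})=\|h\|/10$. Hence
\begin{equation}
\label{separation}
\sin\angle(\bw_\theta,\bw_{\theta'})\ge\|\theta-\theta'\|/14.
\end{equation}

The loss \eqref{loss} is the squared sine of the angle between $\bw$ and $\bw_\theta$ in the inner product defined by $R_\theta$. Since $R_\theta\succeq I$,
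\begin{equation*}
\ell(\bw)=\min_\zeta\frac{\|R_\theta^{1/2}(\bw_\theta-\zeta\bw)\|^2}{\|R_\theta^{1/2}\bw_\theta\|^2}\ge\frac27\sin^2\angle(\bw,\bw_\theta).
\end{equation*}
We may assume $\widehat\bw\ne\mathbf 0$. Restrict $\theta$ to the cube $[-a,a]^r$ with $a=1/(2\sqrt r)$, and let $\widehat\theta$ minimize $\sin\angle(\widehat\bw,\bw_{\widehat\theta})$ over this cube. The sine of the angle is a metric on complex lines, so \eqref{separation} gives $\|\widehat\theta-\theta\|^2\le C\ell(\widehat\bw)$.

Give the $\theta_i$ independent priors with density $a^{-1}\cos^2(\pi\theta_i/2a)$, whose Fisher information is $\pi^2/a^2=4\pi^2r$. The van Trees inequality \cite{GL} gives $\E(\widehat\theta_i-\theta_i)^2\ge1/(\E\mathcal J_{ii}+4\pi^2r)$. Summing over $i$ and using convexity,
\begin{equation}
\label{vantrees}
\E\,\ell(\widehat\bw)\ge\frac{c\,r^2}{r^2+\sup_\theta\tr\mathcal J(\theta)}.
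\end{equation}

\subsection{From Fisher Information to Mutual Information}
Fix $\theta^0$ in the cube. For $\theta$ near $\theta^0$, write $\bz_l=\bt_l+\bx_l+\bx_l'$, where the three terms are independent circular Gaussian vectors with respective covariances
\begin{equation*}
P+\Delta_{\theta-\theta^0},\quad\Pi+\rho(\Pi-P),\quad P+\Delta_{\theta^0}+3(I-\Pi).
\end{equation*}
The law of the $\bx_l'$ does not depend on $\theta$, and revealing them can only increase the Fisher information. It therefore suffices to bound that information for each fixed value of the $\bx_l'$. We then have a deterministic $(b,S)$-scheme acting on the data $\bt_l+\bx_l$. All expectations below are taken at $\theta=\theta^0$, where the groups are independent.

Let $\boldsymbol\tau_i=(\be_i^T\bt_l)_{l\le L}\in\mathbb C^L$, let $\boldsymbol\tau$ be the collection of these $2r$ vectors, and let $\bar{\boldsymbol\tau}=r^{-1/2}\sum_{i>r}\boldsymbol\tau_i$. The $\boldsymbol\tau_i$ are independent $\CN(\mathbf 0,I_L)$ vectors. The score of $\boldsymbol\tau$ for $\theta_i$ is $-2\im(\boldsymbol\tau_i^H\bar{\boldsymbol\tau})$, and the score of $T$ is its conditional mean. Thus, for $i\le r$,
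\begin{equation}
\label{Jii}
\mathcal J_{ii}\le4\,\E\left|\E[\boldsymbol\tau_i^H\bar{\boldsymbol\tau}\,|\,T]\right|^2.
\end{equation}

Each bit depends only on earlier bits and the data of one element. The data that produce a given $T$ therefore form a product set, and the groups remain independent given $T$. Put $C_i=\operatorname{Cov}(\boldsymbol\tau_i\,|\,T)$, so that $\bar C=\operatorname{Cov}(\bar{\boldsymbol\tau}\,|\,T)=\frac1r\sum_{i'>r}C_{i'}$. By conditional independence,
\begin{align*}
\E\left[|\boldsymbol\tau_i^H\bar{\boldsymbol\tau}|^2\,\middle|\,T\right]
&=\tr\left(\E[\boldsymbol\tau_i\boldsymbol\tau_i^H|T]\,\E[\bar{\boldsymbol\tau}\bar{\boldsymbol\tau}^H|T]\right)\\
&\ge\tr(C_i\bar C)+\left|\E[\boldsymbol\tau_i^H\bar{\boldsymbol\tau}\,|\,T]\right|^2 .
\end{align*}
The left side has mean $L$. With \eqref{Jii}, this gives
\begin{equation*}
\mathcal J_{ii}\le\frac4r\sum_{i'>r}\left(L-\E\tr(C_iC_{i'})\right).
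\end{equation*}
The eigenvalues of $C_iC_{i'}$ are positive and $x\ge1+\ln x$, so
\begin{equation*}
L-\tr(C_iC_{i'})\le-\ln\det C_i-\ln\det C_{i'}.
\end{equation*}
The circular Gaussian maximizes entropy for a given covariance, so $-\E\ln\det C_i\le I(\boldsymbol\tau_i;T)$. Summing over $i\le r$ and using the independence of the $\boldsymbol\tau_i$,
\begin{equation}
\label{fisher_mi}
\tr\mathcal J\le4\sum_{i=1}^{2r}I(\boldsymbol\tau_i;T)\le4I(\boldsymbol\tau;T).
\end{equation}

\subsection{Sample Bits and Side Bits}
Let $W_l$ be the sample bits of snapshot $l$, and let $T_l$ be all bits sent before that snapshot. Expand $I(\boldsymbol\tau;T)$ by the chain rule. Each side bit contributes at most $\ln2$. The pair $(\bt_l,\bx_l)$ is jointly independent of $T_l$ and the other snapshots, and together with $T_l$ it determines $W_l$. Hence
\begin{equation}
\label{chain}
I(\boldsymbol\tau;T)\le S\ln2+\sum_{l=1}^LI(\bt_l;W_l\,|\,T_l).
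\end{equation}
The sum vanishes if $b=0$.

Otherwise fix $T_l$. Split snapshot $l$ by group and into real and imaginary parts, and scale by $\sqrt2$. This produces $4r$ independent pairs $(t,\bz)$, each distributed as in Lemma \ref{lem:sum}. By the chain rule and independence, the information in $W_l$ about $\bt_l$ is at most the sum over the pairs of $I(t;W_l\,|\,\text{all other pairs})$.

With the other pairs fixed, $W_l$ is determined by the at most $bm$ bits that the group in question sends. It therefore takes at most $2^{bm}$ values, and its level sets are product sets in $\mathbb R^m$. Lemma \ref{lem:sum} with $N=2^b$ bounds each of the $4r$ terms by $C\kappa$. (For quantizers acting on blocks of $n$ snapshots, the same argument applies to the $4rn$ pairs of each block.)

By \eqref{fisher_mi} and \eqref{chain}, $\tr\mathcal J(\theta^0)\le C(S+rL\kappa)$ for every $\theta^0$. Substituting into \eqref{vantrees} and using $r\ge K/(4m)$ proves Theorem \ref{thm:lower}.

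\section{Modulo Cross Covariance Derivation}
\label{app:upper}
We prove Theorem \ref{thm:upper}. Let $\delta\le1/400$ be a small constant depending only on $\epsilon$, and take $C_\epsilon\ge18/\delta$ large enough in terms of $\delta$. We analyze the scheme without clipping. It agrees with the actual scheme unless some $|z_{kl}|^2$ exceeds $\beta L$, which has probability at most $KLe^{-L}\le L^{-2}$.

Let $\bw_*$ be the optimal weight vector with $\bw_*^H\bv_0=1$, and put $\sigma_*^2=\bw_*^HR\bw_*$. Let the columns of $F$ be a basis of the orthogonal complement of $\bv_0$ with $F^HRF=I_{K-1}$. Then $\|F\|\le1$ because $R\succeq I$, and $F^HR\bw_*=\mathbf 0$. Every iterate has the form $\bw=\bw_*+F\bd$, and
\begin{equation}
\label{excess}
\sigma^2\equiv\bw^HR\bw=\sigma_*^2+\|\bd\|^2,\qquad\ell(\bw)\le\frac{\|\bd\|^2}{\sigma_*^2}.
\end{equation}
Moreover $G=FHF^H$, where $H=(F^H\widehat RF)^{-1}$.

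\subsection{Pilot}
With probability at least $1-2e^{-s^2}$, the singular values of a $K\times n_0$ standard Gaussian matrix lie within $C(\sqrt K+s)$ of $\sqrt{n_0}$ \cite[Thm.~4.6.1]{Vershynin}. The complex case follows by stacking real and imaginary parts. Take $n_0=\lceil C(K+\ln L)/\delta^2\rceil$, which is at most $\delta L$. Rounding changes the whitened pilot matrix, divided by $\sqrt{n_0}$, by at most $\sqrt K/L\le\delta/10$ in norm. Hence
\begin{equation}
\label{good}
(1-\delta)R\preceq\widehat R\preceq(1+\delta)R
\end{equation}
except with probability $L^{-2}$. From now on, condition on a pilot satisfying \eqref{good}. The eigenvalues of $H$ then lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$, and for every $\bw$,
\begin{equation}
\label{omega}
\delta/2\le\omega^2\sigma^2\le2\delta.
\end{equation}
The initial error is $\bd_0=-HF^H(\widehat R-R)\bw_*$, so $\|\bd_0\|\le2\delta\sigma_*$.

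\subsection{One Batch}
Condition on the current $\bw$ and let $y=\bw^H\bz\sim\CN(0,\sigma^2)$. For any real $x$, the error $\lfloor x+U_k\rfloor-U_k+\frac12-x$ is uniform on $(-\frac12,\frac12]$; this is subtractive dithering \cite{Schuchman}. Reduction modulo $N$ does not change the sine in \eqref{instrument}, so
\begin{equation*}
\re u=\sin\left(\omega\re y+\frac{2\pi}{N}\sum_{k=1}^K\varepsilon_k\right),
\end{equation*}
where the $\varepsilon_k$ are independent uniform errors, independent of $\bz$. In particular $\E[\re u\,|\,\bz]=\gamma\sin(\omega\re y)$. The same holds for the imaginary part when $p=2$.

Put $\widetilde u=2u/(p\gamma\omega)$ and $\eta=e^{-\omega^2\sigma^2/4}$. We have $\E[\bz\,|\,y]=R\bw y/\sigma^2$, and Gaussian integration by parts gives $\E[y\sin(\omega\re y)]=\eta\omega\sigma^2/2$. For both values of $p$ we obtain the Bussgang-type identity
\begin{equation}
\label{mean}
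\E[\bz\widetilde u^*]=\eta R\bw,\quad\text{so}\quad\E[F^H\bz\widetilde u^*]=\eta\bd.
\end{equation}
By \eqref{omega}, $1-\delta/2\le\eta\le1$, and therefore $\|I-\eta H\|\le2\delta$.

Next we bound the variance. Let $Y=|\re y|$ if $p=1$ and $Y=|y|$ if $p=2$. Since $|\sin x|\le|x|$,
\begin{equation*}
\E[|\widetilde u|^2\,|\,\bz]\le\psi(y)\equiv\frac{4}{p^2\gamma^2}\left(Y^2+\frac{p\pi^2K}{3N^2\omega^2}\right).
\end{equation*}
On $(0,\pi/2]$ we have $\sin x\ge xe^{-x^2/5}$, so $\gamma^{-2}\le e^{4K/N^2}$. Using $\E Y^2=p\sigma^2/2$ and \eqref{omega},
\begin{equation*}
\E\psi\le\frac{2\sigma^2}{p}\,e^{4K/N^2}\left(1+\frac{14K}{\delta N^2}\right)\le\nu\sigma^2.
\end{equation*}
Also $\E[|y|^2Y^2]=2\sigma^2\E Y^2$, so $\E[|y|^2\psi]\le2\nu\sigma^4$. The vector $F^H\bz$ is standard Gaussian with $\E[F^H\bz y^*]=\bd$, which gives
\begin{equation*}
\E\left[\|F^H\bz\|^2\,\middle|\,y\right]=K-1-\frac{\|\bd\|^2}{\sigma^2}+\frac{\|\bd\|^2|y|^2}{\sigma^4}.
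\end{equation*}
Combining these facts with \eqref{excess},
\begin{equation}
\label{variance}
\E\|F^H\bz\widetilde u^*\|^2\le\nu\left((K-1)\sigma_*^2+K\|\bd\|^2\right).
\end{equation}

Put $a=\sqrt{\nu(K-1)/n}$. By \eqref{mean}, the update \eqref{update} reads
\begin{equation}
\label{step}
\bd'=(I-\eta H)\bd-H(\boldsymbol\xi+\boldsymbol\zeta),
\end{equation}
where $\boldsymbol\xi$ is the centered sampling error and $\boldsymbol\zeta$ comes from rounding $\mathbf g$. By \eqref{variance},
\begin{equation}
\label{xi}
(\E\|\boldsymbol\xi\|^2)^{1/2}\le a\left(\sigma_*+\sqrt2\,\|\bd\|\right).
\end{equation}
Since $2/(p\gamma)\le\sqrt{2\nu}$, $n\le L$ and $L\ge9/\delta^3$, we also have
\begin{equation}
\label{zeta}
\|\boldsymbol\zeta\|\le\frac{2\sqrt K}{p\gamma\omega L}\le\frac{3a\sigma}{\sqrt{\delta L}}\le\delta a(\sigma_*+\|\bd\|).
\end{equation}

\subsection{All Batches}
Choose the batch sizes backwards. The last is $n_J=\lfloor(1-3\delta)L\rfloor$, and $n_{i-1}=\lfloor\delta n_i\rfloor$ for as long as the result is at least $\nu K/\delta^2$. The hypothesis on $L$ ensures $n_J\ge\nu K/\delta^2$. Together with the pilot, the batches use at most $L$ snapshots, and $J\le\ln L$. Moreover $n_{i-1}\ge\delta n_i/2$ for $i\ge2$, and $n_1\le2\nu K/\delta^3$. Writing $a_i=\sqrt{\nu(K-1)/n_i}$, we get
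\begin{equation}
\label{ai}
a_i\le\delta,\qquad a_1\ge\tfrac12\delta^{3/2},\qquad a_{i-1}\le\sqrt{2/\delta}\,a_i\quad(i\ge2).
\end{equation}

Let $x_i=(\E\|\bd_i\|^2)^{1/2}/\sigma_*$ be the error after batch $i$. Minkowski's inequality and \eqref{step}--\eqref{zeta} give
\begin{align*}
x_i&\le2\delta x_{i-1}+(1+2\delta)(1+\delta)a_i\left(1+\sqrt2\,x_{i-1}\right)\\
&\le4\delta x_{i-1}+(1+4\delta)a_i.
\end{align*}
We claim that $x_{i-1}\le4a_i/\sqrt\delta$ for every $i$. For $i=1$ this follows from $x_0\le2\delta$ and \eqref{ai}. If it holds for $i$, then
\begin{equation*}
x_i\le(1+20\sqrt\delta)\,a_i\le2a_i,
\end{equation*}
and \eqref{ai} gives it for $i+1$. In particular $x_J\le(1+20\sqrt\delta)a_J$.

Now use \eqref{excess}, and bound the loss by $1$ on the two exceptional events:
\begin{equation*}
\E\,\ell(\widehat\bw)\le\frac{(1+20\sqrt\delta)^2}{1-4\delta}\,\frac{\nu(K-1)}{L}+\frac{2}{L^2}.
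\end{equation*}
For small enough $\delta$ and large enough $C_\epsilon$, this is \eqref{upper}. The side channel carries $K(n_0+J)$ complex numbers of $O(\ln(\beta L))$ bits each, which gives the bound on $S$ and completes the proof.

\end{document}
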